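# Realizable copulas and radial symmetry in chance constrained 0–1 programs with normal rows

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which copulas can be the copula of $Tx$ for all nonzero binary $x$, when the rows of $T$ are normal with positive definite, but otherwise arbitrary, covariance matrices. If such a matrix exists for every number of columns, the copula must be radially symmetric. For copulas with a smooth positive density on the closed unit cube the converse holds, with suitable diagonal covariance matrices. The only Archimedean copulas that occur for every number of columns are the product copula and, for two rows, the Frank copulas and the lower Fréchet bound. Gumbel–Hougaard copulas with $\theta>1$ are impossible once the number of columns exceeds an absolute constant, which we do not compute.

**Keywords** Joint probabilistic constraints · 0–1 programming · Copulas · Radial symmetry · Boolean cube

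## 1 Introduction

We consider the chance constrained program

$$\min\ x^TQx+c^Tx\quad\text{subject to}\quad \Pr\{Tx\le d\}\ge p,\quad Ax=b,\quad x\in\{0,1\}^n, \tag{1}$$

in which only $T\in\mathbb R^{K\times n}$ is random and $K\ge2$. Its rows $T_k^T$ are normal, with means $\mu_k$ and positive definite covariance matrices $\Sigma_k$. They need not be jointly normal.

Henrion and Strugarek [4] used copulas for chance constraints with a random right-hand side. There the random vector does not depend on $x$, and every copula is available. Cheng, Houda and Lisser [1] reformulate (1) by assuming that one Gumbel–Hougaard copula governs $Tx$ whatever the decision. Related assumptions are made in [5,6], while [8,11] let the copula vary with $x$. For problem (1), the assumption prescribes the laws of $2^n-1$ linear images of a single matrix. We know of no work that determines when such a matrix exists.

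We study this question with no condition on the $\Sigma_k$ beyond positive definiteness. A copula that is possible for every $n$ turns out to be radially symmetric. Moreover, for $n$ above an absolute constant, no matrix satisfies the assumption of [1] with $\theta>1$. Conversely, every radially symmetric copula with a smooth positive density on $[0,1]^K$ is possible for every $n$. Together these results settle the question for all Archimedean copulas when $n$ is unrestricted.

The obstruction is an identity $P^2=q_1\cdots q_m$, where $m$ is odd and the $q_j$ are positive definite quadratic forms. On $\mathbb R^n$, $n\ge2$, unique factorization excludes it. Here it is only known on $\{0,1\}^n$, where polynomial functions have zero divisors. Pouzet [9] used Ramsey's theorem to control zero divisors in Cameron's closely related set algebra. Erman, Sam and Snowden [2] proved that graded algebras in characteristic zero with enough derivations are polynomial rings. We adapt their argument to finite differences, and so recover unique factorization on the cube.

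Section 2 proves the necessary conditions, Sect. 3 constructs the matrices, and Sect. 4 gives the classification and its limits. From now on, the letters used for the deterministic data of (1) are free for other purposes.

## 2 Necessary conditions

### 2.1 Realizable copulas

We refer to [7] for basic facts on copulas. Let $\Phi$ be the standard normal distribution function, and let $\nu_C$ be the law on $\mathbb R^K$ with copula $C$ and standard normal marginals. The copula $C$ is *radially symmetric* if $\nu_C$ is invariant under $z\mapsto-z$. For $x\neq0$, put

$$\xi_k(x)=\frac{T_k^Tx-\mu_k^Tx}{\sqrt{x^T\Sigma_kx}},\qquad \xi(x)=(\xi_1(x),\dots,\xi_K(x)).$$

**Definition 1** A copula $C$ is *realizable in dimension $n$* if some $K\times n$ matrix, whose rows are normal with positive definite covariance matrices, satisfies $\xi(x)\sim\nu_C$ for all $x\in\{0,1\}^n\setminus\{0\}$. It is *universal* if it is realizable in every dimension.

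Deleting columns shows that realizability passes to smaller dimensions. Mixtures of Gaussian copulas are universal: draw a random correlation matrix $\Gamma$, and then draw the columns independently from $N(0,\Gamma)$. We shall see that there are other universal copulas.

### 2.2 Factorization on the Boolean cube

Let $F$ be a field of characteristic zero. We identify finite subsets of $\mathbb N$ with binary vectors. Every $F$-valued function on these sets has a unique expansion $f(S)=\sum_{A\subseteq S}f_A$. Let $\mathcal A_r$ consist of the functions with $f_A=0$ for $|A|>r$. Then $\mathcal A_r\mathcal A_s\subseteq\mathcal A_{r+s}$, so $\mathcal A=\bigcup_r\mathcal A_r$ is a ring under pointwise operations.

Fix a nonprincipal ultrafilter on $\mathbb N$. A property holds for *most $i$* if it holds on a member of the ultrafilter. It holds for *most $r$-sets* if for most $i_1$, for most $i_2$, …, for most $i_r$, it holds for $\{i_1,\dots,i_r\}$. For $r=0$ this means that it holds for $\emptyset$. This defines an ultrafilter on the $r$-sets. Since unused quantifiers can be dropped, we have:

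(U) If a property holds for most $s$-sets, then for most $r$-sets $S$ it holds for every $s$-subset of $S$.

Call $f\in\mathcal A$ *null* if, for each $r\ge0$, it vanishes on most $r$-sets. The null functions form an ideal $\mathcal N$, and we put $\mathcal R=\mathcal A/\mathcal N$. By (U) and Möbius inversion, $f$ is null if and only if, for each $r$, we have $f_A=0$ for most $r$-sets $A$.

Let $\deg f$ be the largest $r$ such that $f_A\ne0$ for most $r$-sets, with $\deg f=-\infty$ for null $f$. Put $\mathcal V_r=\{f:\deg f\le r\}$. Thus $\mathcal V_r=\mathcal A_r+\mathcal N$ for $r\ge0$, and $\mathcal V_r=\mathcal N$ for $r<0$. In particular $\mathcal V_r\mathcal V_s\subseteq\mathcal V_{r+s}$.

**Lemma 1** *The ring $\mathcal R$ is a polynomial ring over $F$, and $\deg$ is a weighted degree with positive integer weights. In particular, $\mathcal R$ has unique factorization and $\deg(fg)=\deg f+\deg g$.*

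*Proof* Put $\Delta_if(S)=f(S\cup\{i\})-f(S)$. If $i\notin A$, then $(\Delta_if)_A=f_{A\cup\{i\}}$. Most sets of a given size avoid $i$, and only finitely many sizes occur in the expansion of $f$. Hence, for fixed $f$ and most $i$,

$$\deg\Delta_if\le\deg f-1,\quad\text{with equality if }\deg f\ge1. \tag{2}$$

For $r\ge1$, let $\mathcal W_r$ be the span of $\mathcal V_{r-1}$ and the products $\mathcal V_s\mathcal V_{r-s}$, $0<s<r$. Choose $B_r\subseteq\mathcal V_r$ representing a basis of $\mathcal V_r/\mathcal W_r$. Introduce a variable of weight $r$ for each member of $B_r$. For a polynomial $G$ in these variables, write $G(b)\in\mathcal A$ for the result of substituting the chosen functions.

By induction on $r$, every element of $\mathcal V_r$ is congruent modulo $\mathcal V_{r-1}$ to some $G(b)$ with $G$ homogeneous of weight $r$. Substitution is therefore onto $\mathcal R$. It remains to prove that $\deg G(b)=D$ whenever $G\ne0$ is homogeneous of weight $D$.

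Take a counterexample with $D$ minimal. Clearly $D\ge1$. Let $Y_1,\dots,Y_l$ be the variables occurring in $G$, with weights $s_1\ge\dots\ge s_l$ and associated functions $b_1,\dots,b_l$. If $s_1=D$, then $G(b)$ is congruent modulo $\mathcal W_D$ to a nontrivial linear combination of $B_D$. It would then have degree $D$. So $s_1<D$.

For most $i$, (2) allows us to choose homogeneous polynomials $H_{ij}$ of weight $s_j-1$ with $\Delta_ib_j-H_{ij}(b)\in\mathcal V_{s_j-2}$. Put $\partial_i=\sum_jH_{ij}\,\partial/\partial Y_j$. If $E\in F[Y_1,\dots,Y_l]$ is homogeneous of weight $e$, Taylor's formula gives

$$\Delta_i\big(E(b)\big)=E(b+\Delta_ib)-E(b)\equiv(\partial_iE)(b)\pmod{\mathcal V_{e-2}}. \tag{3}$$

Since $\deg G(b)<D$, (2) and (3) give $(\partial_iG)(b)\in\mathcal V_{D-2}$ for most $i$. The polynomial $\partial_iG$ is homogeneous of weight $D-1$, so minimality forces $\partial_iG=0$.

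No $H_{ij}$ contains $Y_1$, because its weight is less than $s_1$. Therefore $E=\partial G/\partial Y_1$ also satisfies $\partial_iE=0$ for most $i$. In characteristic zero $E\neq0$, and its weight $e=D-s_1$ lies between $1$ and $D-1$. Minimality gives $\deg E(b)=e$. For most $i$, the degree of $\Delta_i(E(b))$ is then $e-1$ by (2) and at most $e-2$ by (3), a contradiction. □

**Lemma 2** *For each odd $m$ there is an integer $n_m$ with the following property. Let $n\ge n_m$, and let $q_1,\dots,q_m$ be positive definite quadratic forms on $\mathbb R^n$. Then no real polynomial $P$ of degree at most $m$ satisfies $P^2=q_1\cdots q_m$ at all binary vectors with at most $2m$ ones.*

*Proof* Such an identity holds on the whole cube, because the difference of its two sides has a multilinear representative of degree at most $2m$. It also restricts to fewer coordinates. So if the lemma fails, there are solutions for every $n$.

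Introduce indeterminates for the entries of $m$ infinite symmetric matrices, for the inverses of their $3\times3$ principal minors, and for coefficients $P_A$ with $|A|\le m$. Impose the equations defining the inverses, together with $P(S)^2=q_1(S)\cdots q_m(S)$ for every finite $S$. Any finitely many of these equations have a real solution, so they generate a proper ideal of the real polynomial ring. The quotient by a maximal ideal containing it is a field $F\supseteq\mathbb R$ in which all the equations hold. Over this field, $P^2=q_1\cdots q_m$ in $\mathcal R$.

Evaluation at $\emptyset$ is a homomorphism $\mathcal R\to F$, and $q_j(\emptyset)=0$. We claim that $q_j\ne0$ and that, counting multiplicity, exactly one prime factor of $q_j$ vanishes at $\emptyset$.

Suppose not. Since $\deg q_j\le2$, Lemma 1 gives $q_j=\ell\ell'$ in $\mathcal R$, where $\ell,\ell'$ are linear forms without constant term, possibly zero. By (U), there is a 3-set $S$ such that $q_j=\ell\ell'$ on all subsets of $S$. A quadratic form is determined by its values at binary vectors with one or two ones. The principal submatrix of $q_j$ on $S$ therefore has rank at most two, although its determinant is invertible. This proves the claim.

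It follows that $P^2$ has exactly $m$ prime factors vanishing at $\emptyset$. This is impossible for odd $m$. □

### 2.3 Odd moments

The Gumbel–Hougaard copula is $C_\theta(u)=\exp\{-[\sum_k(-\ln u_k)^\theta]^{1/\theta}\}$, $\theta\ge1$. To obtain a bound on $n$ that is uniform in $\theta$, we need one odd moment that vanishes for no $\theta>1$.

**Lemma 3** *If $(X,Y)$ has standard normal marginals and copula $C_\theta$ with $\theta>1$, then $\mathbb E X^2Y>0$.*

*Proof* Put $D(u,v)=C_\theta(u,v)-uv$. We first show that

$$D(u,v)>D(1-u,1-v)\qquad\text{for }u,v\in(0,1),\ u+v>1. \tag{4}$$

By symmetry we may assume $1-u<v\le u$. The function $\kappa(t)=((1+t^\theta)^{1/\theta}-1)/t$ takes values in $(0,1)$ for $t>0$. It is increasing, since its numerator is convex and vanishes at $0$. We have

$$C_\theta(u,v)=v\,u^{\kappa_1},\qquad C_\theta(1-u,1-v)=(1-u)(1-v)^{\kappa_2},$$

where $\kappa_1=\kappa(\ln u/\ln v)$ and $\kappa_2=\kappa(\ln(1-v)/\ln(1-u))$.

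The function $\ln t\,\ln(1-t)$ is symmetric about $\frac12$ and increases on $(0,\frac12]$. Indeed, its derivative has the sign of $(1-t)\ln(1-t)-t\ln t$, which is concave on $[0,\frac12]$ and zero at both ends. Hence $\ln u\ln(1-u)\le\ln v\ln(1-v)$, which gives $\kappa_1\le\kappa_2$. Consequently

$$\frac{D(u,v)-D(1-u,1-v)}{v(1-u)}=\frac{1-(1-v)^{\kappa_2}}{v}-\frac{1-u^{\kappa_1}}{1-u}\ge\frac{1-(1-v)^{\kappa_2}}{v}-\frac{1-u^{\kappa_2}}{1-u}.$$

The last expression is positive, because $t^{\kappa_2}$ is strictly concave and $1-v<u$. This proves (4).

Hoeffding's covariance identity and the symmetry of $D$ give

$$\mathbb EX^2Y=\iint2s\,D(\Phi(s),\Phi(t))\,ds\,dt=\iint(s+t)\,D(\Phi(s),\Phi(t))\,ds\,dt.$$

Pairing $(s,t)$ with $(-s,-t)$ and using (4) shows that this is positive. □

**Theorem 1** *Let $n_m$ be as in Lemma 2, and let $K\ge2$.*

*(a) If $m$ is odd and $C$ is realizable in some dimension $n\ge n_m$, then all moments of $\nu_C$ of total order $m$ vanish.*

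*(b) Every universal copula is radially symmetric.*

*(c) If $n\ge n_3$ and $\theta>1$, then $C_\theta$ is not realizable in dimension $n$. This remains true if Definition 1 is imposed only on decisions with at most six ones.*

*Proof* Let $\alpha$ be a multi-index of order $m$, and let $M_\alpha$ be the corresponding moment of $\nu_C$. For binary $x$,

$$\mathbb E\prod_k\big((T_k-\mu_k)^Tx\big)^{\alpha_k}=M_\alpha\prod_k(x^T\Sigma_kx)^{\alpha_k/2}. \tag{5}$$

The left side is a polynomial in $x$ of degree at most $m$. If $M_\alpha\neq0$, dividing by $M_\alpha$ and squaring contradicts Lemma 2. This proves (a), using only decisions with at most $2m$ ones.

By Hölder's inequality, $\nu_C$ has an everywhere finite moment generating function. If all odd moments vanish, this function is even, which gives (b). Part (c) follows from the proof of (a) and Lemma 3, with $\alpha=(2,1,0,\dots,0)$. □

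*Remark 1* The proof gives no value for $n_3$, but small dimensions suffice for typical data. For $\theta>1$ we have $D>0$ on $(0,1)^2$, so $\mathbb EXY>0$. By (5), a realization of $C_\theta$ with $n\ge3$ must satisfy

$$\sum_{x\in\{0,1\}^3\times\{0\}^{n-3}}(-1)^{x_1+x_2+x_3}\sqrt{(x^T\Sigma_1x)(x^T\Sigma_2x)}=0.$$

The sum is analytic in $(\Sigma_1,\Sigma_2)$. If $\Sigma_1=I$ and $\Sigma_2$ is the equicorrelation matrix with parameter $\rho\in(0,1)$, it equals $6\sqrt{1+\rho}-3-3\sqrt{1+2\rho}>0$. So for $n\geq3$, almost every pair of covariance matrices already excludes $C_\theta$. The reformulation lemma of [1] remains a correct implication. What fails is the existence of a matrix satisfying its hypothesis at all decisions.

## 3 Construction of the matrix

Call a copula *regular* if it has a density $c$ that is $C^\infty$ and positive on the closed cube $[0,1]^K$. Throughout this section $C$ is regular and radially symmetric. In the lemmas, $n\ge3$ is odd.

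We write $\gamma$ for the standard normal density in any dimension. Then $\nu_C$ has density $a\gamma$, where $a(z)=c(\Phi(z_1),\dots,\Phi(z_K))$. The function $a$ is even and bounded together with all its derivatives. It satisfies $a\ge a_0$ for some $a_0\in(0,1]$.

A matrix $Z\in\mathbb R^{K\times n}$ has rows $Z_k$, columns $z^i$ and Frobenius norm $|Z|$. A function of $Z$ is *spherical* if it is invariant under $Z\mapsto ZO$ for orthogonal $O$. We write $[z|N]$ for the matrix with first column $z$ and remaining columns $N$. Finally, $G$ is a $K\times(n-1)$ matrix of independent standard normal variables.

We first build a signed density that works for all real decisions and is positive outside a compact set. We then make it positive everywhere while preserving the laws at binary decisions.

### 3.1 A signed solution

Let $\mathcal D$ be the class of smooth functions on $\mathbb R^K$ that tend to zero at infinity together with all their derivatives. The next lemma applies classical Abel inversion to each row.

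**Lemma 4** *If $r\in\mathcal D$ and $r(-z)=r(z)$, there is a smooth spherical function $\Lambda$, tending to zero at infinity, with $\mathbb E\Lambda([z|G])=r(z)$.*

*Proof* If $f\in\mathcal D$ is odd in $z_k$, then $f/z_k\in\mathcal D$. For $|z_k|\ge1$ this follows from Leibniz's rule. For $|z_k|\le1$ it follows from $f/z_k=\int_0^1(\partial_kf)(\dots,tz_k,\dots)\,dt$.

Split $r$ according to its parity in each variable. This gives $r=\sum_Sz_Sf_S$, where $S$ runs over the subsets of $\{1,\dots,K\}$ of even size and $z_S=\prod_{k\in S}z_k$. Each $f=f_S$ is smooth, is even in every variable, and satisfies $z_Sf\in\mathcal D$. The operators $L_kf=f-z_k^{-1}\partial_kf$ preserve these three properties. Indeed, $z_Sz_k^{-1}\partial_kf$ equals $z_k^{-1}\partial_k(z_Sf)$ if $k\notin S$, and $\partial_k(z_Sf/z_k)$ if $k\in S$.

Partition each $S$ into pairs $\{k,l\}$, and let $\pi_S(Z)$ be the product of the corresponding inner products $\langle Z_k,Z_l\rangle$. Define

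$$\Lambda(Z)=\sum_S\pi_S(Z)\,\big((L_1\cdots L_K)^{(n-1)/2}f_S\big)(|Z_1|,\dots,|Z_K|).$$

This function is spherical. It tends to zero because $|\pi_S(Z)|\le\prod_{k\in S}|Z_k|$. For smoothness, let $f$ be smooth and even in every variable. The gradient of $f(|Z_1|,\dots,|Z_K|)$ in $Z_k$ is $Z_k$ times a function of the same type, so induction applies.

At $Z=[z|G]$ we have $\langle Z_k,Z_l\rangle=z_kz_l+\langle G_k,G_l\rangle$. Any term containing $\langle G_k,G_l\rangle$ is odd in $G_k$. We may therefore replace $\pi_S$ by $z_S$ under the expectation. For a bounded smooth even function $f$ of one variable with $Lf$ bounded, and $W\sim N(0,I_2)$,

$$\mathbb E\,(Lf)\big(\sqrt{s^2+|W|^2}\big)=e^{s^2/2}\int_{|s|}^\infty\big(tf(t)-f'(t)\big)e^{-t^2/2}\,dt=f(s).$$

Applying this $(n-1)/2$ times in each row gives $\mathbb E\Lambda([z|G])=\sum_Sz_Sf_S(z)$. □

**Lemma 5** *There is a bounded smooth spherical function $A_0$ with $\liminf_{|Z|\to\infty}A_0(Z)\ge a_0$ and the following properties. The image of the signed density $A_0\gamma$ under $Z\mapsto Zv$ is $\nu_C$ for every unit vector $v$. Each row marginal of $A_0\gamma$ is standard normal.*

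*Proof* Let $\sigma(Z)$ be the largest singular value of $Z$. It is simple on the cone $\sigma^2>|Z|^2/2$. There the corresponding unit right singular vector $e(Z)$ is locally smooth and unique up to sign. Put $y(Z)=Ze(Z)$. Since $a$ is even, $a(y(Z))$ is well defined, smooth and spherical on this cone.

Take a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac23]$ and to $1$ on $[\frac34,\infty)$. Set

$$\omega=\zeta(\sigma^2/|Z|^2)\,\zeta(|Z|^2),\qquad A_1=1-\omega+\omega\,a(y).$$

Then $A_1$ is smooth and spherical, and $A_1\ge a_0$. The local branches of $y$ are homogeneous of degree one, so their derivatives of each positive order are bounded on the support of $\omega$. Hence $A_1$ and all its derivatives are bounded.

On the cone $|N|<|z|/2$, the first coordinate of $e([z|N])$ is nonzero, and we choose it positive. Then $\rho(z,N)=y([z|N])-z$ is smooth, homogeneous of degree one, even in $N$, and zero at $N=0$. It follows that

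$$|\partial_z^\alpha\rho(z,N)|\le c_\alpha|N|^2|z|^{-1-|\alpha|}\qquad\text{for }|N|\le|z|/3.$$

Also $\omega=1$ on this cone when $|z|\ge1$. So for fixed $N$, the function $z\mapsto A_1([z|N])-a(z)$ lies in $\mathcal D$. By dominated convergence, so does the even function $r(z)=a(z)-\mathbb EA_1([z|G])$.

Apply Lemma 4 to $r$, and put $A_0=A_1+\Lambda$. This function has the required lower limit, and $\mathbb EA_0([z|G])=a(z)$. The latter identity is the image property for $v=(1,0,\dots,0)^T$, and sphericity extends it to all unit $v$. In particular, every unit projection of a row marginal is $N(0,1)$. Uniqueness of Fourier transforms identifies that marginal as standard normal. □

### 3.2 Restoring positivity

Call $\eta\in C_c^\infty(\mathbb R^{K\times n})$ *balanced* if it is even in each column separately and its marginals on each row and on each column vanish.

Fix an even probability density $\beta\in C_c^\infty(\mathbb R)$, and put

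$$J_{ki}f=\beta(Z_{ki})\int f\,dZ_{ki}.$$

These operators are commuting projections on $C_c^\infty$, and they preserve evenness in each column. If $|f|\le\gamma$, then $|J_{ki}f|$ is at most a fixed multiple of $\gamma$. For a row or column $B$, let $E_B$ be the product of the $J_{ki}$ over all entries outside $B$. Then $E_Bf=0$ exactly when the marginal of $f$ on $B$ vanishes.

**Lemma 6** *There is a balanced $\eta$ such that $A_0\gamma+\eta>0$ everywhere.*

*Proof* Put $h=\prod_ia(z^i)-A_0$. This function is bounded, smooth and even in each column. Independent columns with law $\nu_C$ give standard normal rows. So by Lemma 5, all row and column marginals of $h\gamma$ vanish.

Take a radial $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Put $\chi_R(Z)=\chi(Z/R)$ and $f_R=\chi_Rh\gamma$. Writing $Z=(Z_B,Z')$, the marginal of $f_R$ on $B$ equals

$$\int\big(\chi_R(Z_B,Z')-\chi_R(Z_B,0)\big)\,h\gamma\,dZ'.$$

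The difference in parentheses is $O(|Z'|/R)$. Hence $|E_Bf_R|\le O(1/R)\gamma$, uniformly in $Z$.

The function $\eta=\prod_B(I-E_B)f_R$, with the product over all rows and columns, is balanced. It satisfies $|\eta-f_R|\le O(1/R)\gamma$. For large $R$ we have $A_0\ge a_0/2$ on $|Z|\ge R$, and therefore

$$\frac{A_0\gamma+\eta}{\gamma}=\chi_R\prod_ia(z^i)+(1-\chi_R)A_0+O(1/R)\ge\frac{a_0^n}2-O(1/R)>0.\qquad\square$$

Adding $\eta$ disturbs the laws of sums of columns. For binary decisions, a small correction restores them if the columns have very different scales.

**Lemma 7** *Let $\eta$ be balanced. There are $\psi_{ij}\in C_c^\infty(\mathbb R^{K\times n})$, $i<j$, with the following property. For all $w_1,\dots,w_n>0$, the function*

$$\eta^w=\eta-\sum_{i<j}\frac{w_j}{w_i}\psi_{ij}$$

*has zero row marginals, and its image under $Z\mapsto\sum_lw_lx_lz^l$ is zero for every binary $x$.*

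*Proof* Put $Q_i=\prod_kJ_{ki}$ and expand

$$\eta=\sum_{S\subseteq\{1,\dots,n\}}\ \prod_{i\in S}(I-Q_i)\prod_{i\notin S}Q_i\ \eta.$$

The terms with $|S|\le1$ vanish, since $\eta$ has zero column marginals. Group the others by the two smallest members of $S$. This gives $\eta=\sum_{i<j}\eta_{ij}$, where $\eta_{ij}$ is balanced and $Q_i\eta_{ij}=Q_j\eta_{ij}=0$.

Fix $i<j$. For $k=1,\dots,K$, let $V_k$ be the compactly supported primitive, in the variable $Z_{kj}$, of

$$J_{1j}\cdots J_{k-1,j}(I-J_{kj})\eta_{ij}.$$

The sum of these functions telescopes, so $\sum_k\partial V_k/\partial Z_{kj}=\eta_{ij}$. The construction acts only on column $j$, so $\int V_k\,dz^i=0$. Since $\eta_{ij}$ is even in $z^j$, both properties survive when we replace $V_k$ by its odd part in $z^j$. After this replacement we also have $\int V_k\,dz^j=0$.

Set $\psi_{ij}=\sum_k\partial V_k/\partial Z_{ki}$. Up to a constant factor, the Fourier transform of $\eta_{ij}-(w_j/w_i)\psi_{ij}$ at $\Xi\in\mathbb R^{K\times n}$ is

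$$\sum_k\Big(\Xi_{kj}-\frac{w_j}{w_i}\Xi_{ki}\Big)\widehat V_k(\Xi). \tag{6}$$

The transform of the image at $u\in\mathbb R^K$ is obtained by setting $\Xi_{kl}=u_kw_lx_l$. If $x_i=0$ or $x_j=0$, every $\widehat V_k(\Xi)$ vanishes. If $x_i=x_j=1$, every parenthesis in (6) vanishes. So the image is zero.

Finally, let $\Xi$ be supported on row $k$. The marginal of $\eta_{ij}$ on this row is zero, so $\Xi_{kj}\widehat V_k(\Xi)=0$. By continuity, $\widehat V_k$ vanishes at all such $\Xi$, and hence so does (6). □

**Theorem 2** *Let $C$ be regular and radially symmetric, and let $n\ge1$. There is $\delta>0$, depending on $C$ and $n$, with the following property. If $w_1,\dots,w_n>0$ satisfy $w_{i+1}\le\delta w_i$, then $C$ is realized in dimension $n$ by a matrix with any prescribed means and*

$$\Sigma_1=\dots=\Sigma_K=\operatorname{diag}(w_1^2,\dots,w_n^2).$$

*Proof* By appending weights and later deleting columns, we may assume that $n\ge3$ is odd. Take $A_0$, $\eta$ and $\eta^w$ from Lemmas 5–7. For $\delta\leq1$, the difference $\eta^w-\eta$ is uniformly $O(\delta)$. It is supported in a fixed compact set, on which $A_0\gamma+\eta$ has a positive minimum. Hence $A_0\gamma+\eta^w>0$ for small $\delta$.

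By Lemmas 5 and 7, this function is a probability density with standard normal rows. Let $Z$ have this density, and put $T_k=\mu_k+\operatorname{diag}(w)Z_k$. For binary $x\ne0$ we have $\xi(x)=Zv$, where $v$ is the unit vector in the direction $(w_ix_i)_i$. Under $Z\mapsto Zv$, the image of $A_0\gamma$ is $\nu_C$ and the image of $\eta^w$ is zero. □

## 4 Classification

For $\lambda\ne0$ put $b=1-e^{-\lambda}$. The bivariate Frank copula is

$$F_\lambda(u,v)=-\frac1\lambda\ln\Big(1-\frac{(1-e^{-\lambda u})(1-e^{-\lambda v})}{b}\Big).$$

We use the following consequence of Frank's theorem [3] (see also [7]). The radially symmetric bivariate Archimedean copulas are exactly the product copula, the copulas $F_\lambda$, and the lower Fréchet bound $\max(u+v-1,0)$.

**Theorem 3** *Let $K\ge2$.*

*(a) A regular copula is universal if and only if it is radially symmetric.*

*(b) The uniform closure of the set of universal copulas is the set of all radially symmetric copulas.*

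*(c) An Archimedean copula is universal if and only if it is the product copula, or $K=2$ and it is a Frank copula or the lower Fréchet bound.*

*Proof* Part (a) combines Theorems 1 and 2.

For (b), radial symmetry is preserved under uniform limits. Conversely, let $U$ have a radially symmetric copula. We use its Bernstein approximation [10]. Put $I_k=\lceil mU_k\rceil$, and, given $U$, draw independent $V_k\sim\mathrm{Beta}(I_k,m+1-I_k)$. Then $V$ has uniform marginals and a radially symmetric polynomial density, and $V-U\to0$ in probability as $m\to\infty$. Mixing with the product copula, with weight $1/m$, gives regular copulas. They are universal by (a), and they converge uniformly to the copula of $U$.

For (c), first let $K=2$. Necessity follows from Theorem 1 and Frank's theorem. The density of $F_\lambda$ is

$$\frac{\lambda b\,e^{-\lambda(u+v)}}{\big(b-(1-e^{-\lambda u})(1-e^{-\lambda v})\big)^2}.$$

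It is smooth and positive on the closed square, so (a) applies. The lower Fréchet bound is realized by $T_2=-T_1$, and the product copula by independent rows.

Now let $K\ge3$. A bivariate margin determines the generator up to a positive factor, so only the same three types can occur. The generator of the lower Fréchet bound does not define a trivariate copula. A Frank generator gives the trivariate density

$$\Big(\frac\lambda b\Big)^2e^{-\lambda(u_1+u_2+u_3)}\frac{1+t}{(1-t)^3},\qquad t=b^{-2}\prod_{k=1}^3(1-e^{-\lambda u_k}).$$

Its values at $(1,1,1)$ and $(0,0,0)$ have ratio $1+b\ne1$, so it is not radially symmetric. Only the product copula remains. □

Thus, for two rows, the Archimedean model of [5] with a Frank copula describes an actual random matrix at all binary decisions, for any $n$ and the covariances of Theorem 2. These examples are not Gaussian mixtures. A mixture of bivariate Gaussian copulas other than the product copula has no bounded density, whereas $F_\lambda$ has one.

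Regularity cannot be dropped from Theorem 3(a). Let $X$ be standard normal, and let $Y=X$ if $|X|>1$ and $Y=-X$ otherwise. Write $Y=\tau(X)$. The copula of $(X,Y)$ is radially symmetric. A realization with $n=2$ would give positive constants with $\tau(s_1X_1+s_2X_2)=t_1\tau(X_1)+t_2\tau(X_2)$ almost everywhere on $\mathbb R^2$. Near the origin this forces $s_i=t_i$, and the identity then fails for large $X_1$ and small $X_2\neq0$.

Nor can universality be replaced by realizability in one fixed dimension.

**Proposition 1** *For every $n$, some regular bivariate copula that is not radially symmetric is realizable in dimension $n$, with identity covariance matrices.*

*Proof* Let $\mathcal G=\{\partial_1^n\partial_2f:f\in C_c^\infty(\mathbb R^2)\}$, and choose an odd $g\in\mathcal G$ with $g\neq0$. Given a nonempty $S\subseteq\{1,\dots,n\}$ and $g_S\in\mathcal G$, write $g_S=\partial_1^{|S|}\partial_2f_S$ with $f_S\in C_c^\infty$. With $j=\min S$, put

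$$\eta_S=\frac{\partial}{\partial Z_{2j}}\prod_{i\in S}\frac{\partial}{\partial Z_{1i}}\Big[f_S\Big(\sum_{i\in S}z^i\Big)\prod_{i\ne j}\beta(Z_{1i})\beta(Z_{2i})\Big].$$

Both row marginals of $\eta_S$ vanish. Its image under $Z\mapsto Zx$, for binary $x\neq0$, always lies in $\mathcal G$. This image is zero unless the support of $x$ contains $S$, and it equals $g_S$ if the support is $S$.

The class $\mathcal G$ is invariant under dilations. By induction on $|S|$, we can therefore choose the $g_S$ so that $\eta=\sum_S\eta_S$ has image $g$ under $Z\mapsto Zx/\|x\|_2$ for every binary $x\ne0$. For small $\varepsilon>0$, the density $\gamma+\varepsilon\eta$ realizes the copula of $\gamma+\varepsilon g$. This copula is regular and not radially symmetric. □

We leave open the least possible value of $n_3$, and the exact description of the universal copulas that are neither regular nor Archimedean.
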